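# The exact noise condition for the variance-based test for changes in the mean of a random field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Görz and Fried (2025) test whether a random field has a constant mean by means of the variance of $b$ block means. They prove asymptotic normality for i.i.d. noise with $4+\varepsilon$ moments. We replace this assumption by a necessary and sufficient one, for equally sized blocks and scaling by the sample variance. For exchangeable noise, the limit is standard normal exactly when the $\sqrt b$ largest squared residuals form a vanishing share of the total sum of squares. For i.i.d. noise, polynomially many blocks and sample sizes with bounded consecutive ratios, this means that the truncated second moment $L$ satisfies $L(x^2)/L(x)\to1$. Thus a finite variance is sufficient but not necessary, while membership in the domain of attraction of the normal law is necessary but not sufficient. We also prove a Berry–Esseen bound, which has the optimal order $b^{-1/2}$ for i.i.d. noise with three moments. Finally, Winsorizing $k$ observations at each end gives a standard normal limit for every continuous i.i.d. noise distribution if and only if $k/\sqrt b\to\infty$.

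## 1. Introduction

Satellite images and other gridded data often contain a few pixels with extreme values. A test for structural changes in such data should come with a precise statement of how much of this it tolerates. We study this question in the model

$$X_{\boldsymbol i}=\mu\left(\frac{\boldsymbol i}{\boldsymbol n}\right)+Y_{\boldsymbol i},\qquad \boldsymbol 1\le \boldsymbol i\le \boldsymbol n\in\mathbb N^d, \tag{1}$$

with a location function $\mu:[0,1]^d\to\mathbb R$ and noise variables $Y_{\boldsymbol i}$. The hypothesis is that $\mu$ is constant.

Schmidt (2024) tests this hypothesis for time series with Gini's mean difference of block means. Görz and Fried (2025) transfer the method to random fields and add a variance-based test, the Var test, whose normal limit they derive under $4+\varepsilon$ moments. Their simulations show that it also works for $t_3$ noise, which their theorem does not cover. The Var statistic is that of a one-way analysis of variance with many groups. Boos and Brownie (1995) give normal limits for such statistics with fixed group sizes, and Akritas and Papadatos (2004) allow growing groups and unequal variances. These are sufficient conditions, and they require at least finite variances.

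Exact conditions are known for some related statistics. For Student's statistic, Giné et al. (1997) show that the standard normal limit characterizes the centered laws in the domain of attraction of the normal law. Li et al. (2026) obtain the same condition for the $F$ approximation of Hotelling's statistic with symmetric entries. Dong et al. (2026) study heavy-tailed self-normalized quadratic forms whose diagonal part dominates, whereas the Var statistic is an off-diagonal form. Given the order statistics, it is a doubly indexed permutation statistic without a linear part. The error bounds of Zhao et al. (1997) for permutation statistics are designed for a dominating linear part, and the moderate deviation results of Liu et al. (2026) need a boundedness condition. The mechanism closest to ours appears in the Poisson and normal limits for monochromatic edges of independently colored graphs; see Bhattacharya et al. (2017) and Fang (2015).

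We determine exactly when the Var statistic has a standard normal limit. The answer differs from the one for Student's and Hotelling's statistics. Our approach is to condition on the order statistics and to prove an approximate version of the Stein identity for infinitely divisible laws (see Arras and Houdré, 2019). It needs no moments and is uniform in the block size. The identity yields the necessity of our condition. Combined with the inductive method of Bolthausen (1984), it also yields sufficiency with an error bound.

Section 2 describes the setting and the known result. Section 3 states and proves the main theorem, shows what can happen when its condition fails, and treats consistency. Section 4 extends the test to arbitrary continuous noise, and Section 5 gives a summary. Two technical proofs are in the appendix.

## 2. Data situation and test statistic

We number the grid points $1,\dots,N$ and divide the grid into $b$ congruent rectangular blocks $\mathcal I_1,\dots,\mathcal I_b$ with $l$ points each, so that $N=bl$. All limits are taken along a sequence of such designs.

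**Assumption 1.** We have $l\ge2$ and $b\to\infty$.

Let $\hat\mu_h$ be the mean of block $h$, let $\bar X$ be the overall mean, and let $\hat\sigma^2=(N-1)^{-1}\sum_i(X_i-\bar X)^2$. The Var statistic and a rescaled version of it are

$$T=\frac1{\sqrt{2b}}\left[\frac{l}{\hat\sigma^2}\sum_{h=1}^b(\hat\mu_h-\bar X)^2-b+1\right],\qquad W=\frac{T}{\sqrt{(1-1/l)(1-1/N)}}. \tag{2}$$

The test rejects for large values. If $l\to\infty$, then $T$ and $W$ have the same limits. The rescaling allows us to include bounded blocks. The result we improve is the following.

**Theorem 1** (Görz and Fried, 2025). *Consider an $n\times m$ grid with blocks of size $n^{s_1}\times m^{s_2}$, where $s_1,s_2\in(0,1)$. Let the noise be i.i.d. and non-degenerate, with a finite moment of order $4+\varepsilon$. Then, under the hypothesis, $T\overset{\mathcal D}{\to}\mathcal N(0,1)$ as $nm\to\infty$. The sample variance may be replaced by any $\sqrt N$-consistent estimator.*

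Our general result only needs exchangeable noise. To turn it into a condition on a single distribution, we use two more assumptions.

**Assumption 2.** The $Y_i$ are independent copies of a non-degenerate variable $Y$ whose law does not depend on $N$.

**Assumption 3.** The sample sizes increase, and the ratios of consecutive sample sizes are bounded.

No moments of $Y$ are assumed. Assumption 3 is needed only for necessity, since a very sparse sequence of sample sizes sees only parts of the tail of $Y$.

Define the truncated second moment

$$L(x)=\mathrm E\big(Y^2\,\mathbb 1\{|Y|\le x\}\big).$$

The law of $Y$ is in the domain of attraction of the normal law if and only if $L$ is slowly varying. In that case $\mathrm E|Y|<\infty$, $x^2\mathrm P(|Y|>x)=o(L(x))$, and there are constants $x_N\to\infty$ with $NL(x_N)/x_N^2\to1$ (Feller, 1971, Section XVII.5). Since $\log L(x)=o(\log x)$, they satisfy $\log x_N\sim\frac12\log N$.

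## 3. An exact condition for the variance-based test

Let $r=\lceil\sqrt b\,\rceil$. We define the normalized residuals and the share of the $r$ largest squared residuals by

$$a_i=\frac{X_i-\bar X}{\sqrt{\sum_j(X_j-\bar X)^2}},\qquad R=\max_{|I|=r}\ \sum_{i\in I}a_i^2. \tag{3}$$

If all observations coincide, we set $T=W=0$ and $R=1$. We write $d(W)=\sup_x|\mathrm P(W\le x)-\Phi(x)|$. The letter $C$ denotes absolute constants that may change from line to line.

**Theorem 2.** *Let Assumption 1 and the hypothesis of a constant mean hold.*

*(a) Let the noise be exchangeable, with a law that may depend on $N$. Then $W\overset{\mathcal D}{\to}\mathcal N(0,1)$ if and only if $R\overset{P}{\to}0$. Moreover, for all $b,l\ge2$,*

$$d(W)\le C\left(b^{-1/2}+\mathrm E R\right). \tag{4}$$

*(b) Under Assumptions 2 and 3, $W\overset{\mathcal D}{\to}\mathcal N(0,1)$ if and only if*

$$L\text{ is slowly varying}\quad\text{and}\quad \frac{L(x_Nb^{-1/4})}{L(x_N)}\to1. \tag{5}$$

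*(c) Under Assumption 2, the condition*

$$\lim_{x\to\infty}\frac{L(x^2)}{L(x)}=1 \tag{6}$$

*implies $W\overset{\mathcal D}{\to}\mathcal N(0,1)$. It is also necessary if Assumption 3 holds and $b\ge N^\beta$ for some $\beta>0$.*

*(d) Under Assumption 2, if $\mathrm E|Y|^{2+\varepsilon}<\infty$ for some $\varepsilon\in(0,1]$, then $d(W)=O(b^{-1/2}+N^{-\varepsilon/2})$.*

The designs of Theorem 1 satisfy $b\ge N^{1-\max(s_1,s_2)}$, so (6) is the exact condition for them under Assumption 3. It holds for every distribution with finite variance, including $t_3$. It also holds for densities with tails proportional to $|x|^{-3}/\log|x|$, which have infinite variance. It fails for $t_2$, where $L(x)\sim2\log x$, although this law is in the domain of attraction of the normal law.

**Remark 3.** (i) Replacing $\hat\sigma^2$ by another estimator $\tilde\sigma^2$ turns $T$ into

$$\frac{\hat\sigma^2}{\tilde\sigma^2}\,T+\frac{b-1}{\sqrt{2b}}\left(\frac{\hat\sigma^2}{\tilde\sigma^2}-1\right).$$

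The limit is therefore unchanged if $\sqrt b\,(\hat\sigma^2/\tilde\sigma^2-1)\overset P\to0$. With four moments and $l\to\infty$, this holds for all $\sqrt N$-consistent estimators. Thus Theorem 2 contains Theorem 1.

(ii) The order $b^{-1/2}$ in (4) cannot be improved. For normal noise, fixed $b$ and $l\to\infty$, we have $\mathrm ER\to0$ and $\mathrm P(W\le0)\to\mathrm P(\chi^2_{b-1}\le b-1)$. As $b\to\infty$, the last probability equals $\frac12+(1+o(1))/(3\sqrt{\pi b})$.

### 3.1. Notation

Under the hypothesis we may take $X_i=Y_i$. Given the order statistics, exchangeable observations are arranged uniformly at random. We therefore fix a vector $a$ with $\sum a_i=0$ and $\sum a_i^2=1$, and put $Z_u=a_{\pi(u)}$ for a uniform random permutation $\pi$. Probability and expectation in this model are denoted by $\mathrm P_a$ and $\mathrm E_a$.

Write $u\sim v$ if the positions $u$ and $v$ belong to the same block, and let

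$$p=\frac{l-1}{N-1},\qquad \kappa=\sqrt{2/p}.$$

Then $p\le1/b$ and $\sqrt{2b}\le\kappa\le2\sqrt b$. Expanding the squares in (2) and using $\sum_{u\ne v}Z_uZ_v=-1$ gives

$$W=\kappa\sum_{u<v,\ u\sim v}Z_uZ_v+\frac1\kappa=\frac\kappa2\sum_{u\ne v}\big(\mathbb 1\{u\sim v\}-p\big)Z_uZ_v. \tag{7}$$

We will use the quantities

$$\gamma=\sum_i|a_i|^3,\qquad \eta=b^{-1/2}+\gamma,$$

$$\Lambda=\sum_{i,j}a_i^2a_j^2\min\big(1,\sqrt b\,|a_ia_j|\big),\qquad S_\varepsilon=\sum_ia_i^2\,\mathbb 1\{\sqrt b\,a_i^2>\varepsilon\}.$$

Note that $\gamma\ge N^{-1/2}$ and $\gamma^2\le\sum a_i^4\le\gamma$. Finally, we define a probability measure and its Lévy exponent by

$$K=\sum_{i,j}a_i^2a_j^2\,\delta_{\kappa a_ia_j},\qquad \psi_K(t)=\int\frac{e^{itx}-1-itx}{x^2}\,K(\mathrm dx).$$

The integrand is extended continuously by $-t^2/2$ at $x=0$ and by $0$ at $x=\pm\infty$.

### 3.2. Motivation

By (7), two residuals $a_i$ and $a_j$ contribute $\kappa a_ia_j$ to $W$ when they fall into the same block, which happens with probability $p$. This suggests that $W$ behaves like a centered compound Poisson variable with characteristic function $e^{\psi_K}$. Such a law is close to $\mathcal N(0,1)$ when $K$ is concentrated near zero, that is, when $\Lambda$ is small. As in the birthday problem, about $\sqrt b$ values are needed before two of them are likely to share a block. This explains the choice of $r$, and the following lemma makes the connection precise.

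**Lemma 4.** *For $\varepsilon\in(0,1]$,*

$$\gamma\le2R+b^{-1/2},\qquad \varepsilon S_\varepsilon^2\le\Lambda\le3R,\qquad R\le S_\varepsilon+2\varepsilon.$$

*Hence the following are equivalent: $R\overset P\to0$; $\Lambda\overset P\to0$; and $S_\varepsilon\overset P\to0$ for every $\varepsilon>0$.*

*Proof.* Outside the $r$ largest squares we have $a_i^2\le R/r$. Thus $\gamma\le R+\sqrt{R/r}\le2R+b^{-1/2}$. Pairs that involve one of the $r$ largest squares contribute at most $2R$ to $\Lambda$, and the other pairs contribute at most $\sqrt b\,R/r\le R$. Keeping only the pairs whose two indices are counted in $S_\varepsilon$ gives $\Lambda\ge\varepsilon S_\varepsilon^2$. Finally, $R\le S_\varepsilon+r\varepsilon/\sqrt b$. ∎

### 3.3. Proof of Theorem 2

We first approximate the law of $W$ under $\mathrm P_a$, and then average over the order statistics.

Let $b\ge4$. Number the positions so that $1,2\in\mathcal I_1$, $3,4\in\mathcal I_2$, $5\in\mathcal I_3$ and $6\in\mathcal I_4$. Let $\mathcal G$ be the $\sigma$-field generated by $\pi(u)$, $u\in\mathcal I_1\cup\dots\cup\mathcal I_4$, and put

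$$\mathcal J=(\mathcal I_1\cup\dots\cup\mathcal I_4)\setminus\{1,2,3,4\},\qquad H=\sum_{u\in\mathcal J}Z_u^2.$$

Let $\zeta$ have law $K$ and let $U$ be uniform on $[0,1]$, with $\pi,\zeta,U$ independent.

**Lemma 5.** *There is a number $\omega=1+O(1/b)$, not depending on $a$, such that*

$$\mathrm E_aW^2\le\omega\Big(1-\frac14\sum_ia_i^4\Big). \tag{8}$$

*Let $f:\mathbb R\to\mathbb C$ be continuously differentiable with $|f'|\le1$. Suppose that $y\mapsto\mathrm E_a[f'(W+y)\mid\mathcal G]$ has Lipschitz constant at most $M_0+M_1H$, for numbers $M_0,M_1\ge0$. Put $M=1+M_0+M_1\eta$. Then $g(y)=\mathrm E_af'(W+y)$ has Lipschitz constant at most $CM$, and*

$$\big|\mathrm E_a[Wf(W)]-\mathrm E_a\,g(U\zeta)\big|\le CM\eta. \tag{9}$$

The proof is in the appendix. We draw two conclusions from this lemma.

**Proposition 6.** *For each $t\in\mathbb R$, we have $|\mathrm E_ae^{itW}-e^{\psi_K(t)}|\le C_t\,\eta$, where $C_t$ depends only on $t$.*

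*Proof.* Let $\varphi(t)=\mathrm E_ae^{itW}$. For $t\neq0$, apply (9) to $f(x)=e^{itx}/(it)$ with $M_0=|t|$ and $M_1=0$. Since $\psi_K'(t)=-t\,\mathrm E_ae^{itU\zeta}$, we obtain

$$|\varphi'(t)-\psi_K'(t)\varphi(t)|\le C|t|(1+|t|)\,\eta.$$

Now integrate $(\varphi e^{-\psi_K})'$ from $0$ to $t$ and use $|\psi_K(t)|\le t^2/2$. ∎

**Proposition 7.** *For all $b,l\ge2$ and all $a$,*

$$d_a:=\sup_x|\mathrm P_a(W\le x)-\Phi(x)|\le C\big(b^{-1/2}+\gamma+\Lambda\big).$$

*Proof.* Fix $l$, write $e=\eta+\Lambda$, and let $c_b=\sup_a d_a/e$. We bound $c_b$ by induction on $b$. If $e\ge1/200$, then $d_a\le200e$, and this covers all $b\le200^2$. So let $e<1/200$. Then $b>200^2$ and $\max a_i^2\le\gamma^{2/3}<1/32$.

*Removing four blocks.* On the event $\{H\le1/8\}$, the sum of squares in the first four blocks is at most $1/4$. Let $\bar a$ be the mean of the remaining $N'=N-4l$ entries, and let $\tau^2$ be their centered sum of squares. The Cauchy–Schwarz inequality gives $N'\bar a^2\le l/N'\le1/4$. Therefore $|\bar a|\le N^{-1/2}$ and $\tau^2\ge1/2$.

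Let $a_i'=(a_i-\bar a)/\tau$ for the remaining entries, and let $W''$ be the statistic (7) formed from $a'$ with $b-4$ blocks. Given $\mathcal G$, these entries are arranged uniformly, and by (7),

$$W=\tau^2\sqrt{\frac{N-1}{N'-1}}\;W''+\text{a }\mathcal G\text{-measurable term}.$$

The quantity $e'$ belonging to $a'$ is at most $Ce$. To see this, put $t_i=\max(|a_i|,N^{-1/2})$. Then $|a_i'|\le3t_i$, $\sum t_i^2\le2$ and $\sum t_i^3\le2\gamma$, so $\gamma'\le C\gamma$. Pairs with $|a_i|,|a_j|\ge N^{-1/2}$ contribute at most $C\Lambda$ to $\Lambda'$. All other pairs satisfy $\sqrt b\,t_it_j\le t_i+t_j$ and contribute at most $C\gamma$.

Consequently, on $\{H\le1/8\}$, the conditional law of $W$ is within Kolmogorov distance $Cc_{b-4}e$ of a normal law with standard deviation at least $1/2$. On this event, for every $\varepsilon>0$,

$$\sup_x\mathrm P_a(x\le W\le x+\varepsilon\mid\mathcal G)\le C(\varepsilon+c_{b-4}e). \tag{10}$$

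*Stein's equation.* Let $f_z$ be the bounded solution of

$$f_z'(x)-xf_z(x)=\mathbb 1\{x\le z\}-\Phi(z).$$

The functions $f_z(x)$, $f_z'(x)$ and $xf_z(x)$ are bounded by $1$ in absolute value, and $xf_z(x)$ is increasing (Chen et al., 2011, Lemma 2.3). Hence $f_z'$ has total variation at most $3$.

For $\varepsilon\ge e$, put $f(x)=\varepsilon^{-1}\int_0^\varepsilon f_z(x+u)\,\mathrm du$. The function $y\mapsto\mathrm E_a[f'(W+y)\mid\mathcal G]$ is absolutely continuous, with derivative

$$\varepsilon^{-1}\,\mathrm E_a\big[f_z'(W+y+\varepsilon)-f_z'(W+y)\mid\mathcal G\big]$$

almost everywhere. This derivative is always bounded by $2/\varepsilon$. On $\{H\le1/8\}$ it is bounded by $C(1+c_{b-4}e/\varepsilon)$, by (10) and the bound on the total variation. So Lemma 5 applies with $M_0=C(1+c_{b-4}e/\varepsilon)$ and $M_1=16/\varepsilon$, and then $M\le C(1+c_{b-4}e/\varepsilon)$.

We have $|g(U\zeta)-g(0)|\le CM\min(1,|\zeta|)$ and $\mathrm E_a\min(1,|\zeta|)\le2\Lambda$. Thus (9) gives

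$$\big|\mathrm E_a[f'(W)-Wf(W)]\big|\le CMe.$$

On the other hand,

$$f'(x)-xf(x)=\frac1\varepsilon\int_0^\varepsilon\big(\mathbb 1\{x+u\le z\}+uf_z(x+u)\big)\,\mathrm du-\Phi(z).$$

The averaged indicator lies between $\mathbb 1\{x\le z-\varepsilon\}$ and $\mathbb 1\{x\le z\}$. As $z$ is arbitrary, there is an absolute constant $C_1\ge1$ with

$$d_a\le2\varepsilon+C_1e\,(1+c_{b-4}e/\varepsilon).$$

The choice $\varepsilon=2C_1e$ yields $c_b\le\max(200,\,5C_1+c_{b-4}/2)$. By induction, $c_b\le\max(200,10C_1)$. ∎

**Proof of part (a).** Proposition 7 and Lemma 4 give (4) after averaging over the order statistics. Since $R\le1$, this also proves sufficiency.

Conversely, let $W\overset{\mathcal D}\to\mathcal N(0,1)$. The probability that all observations coincide tends to zero, because $W=0$ on this event. We may therefore condition on its complement. Fatou's lemma gives $\liminf\mathrm EW^2\ge1$. By (8), this forces $\mathrm E\sum a_i^4\to0$, and hence $\mathrm E\eta\to0$. Proposition 6 now shows that

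$$\mathrm E\,e^{\psi_K(t)}\to e^{-t^2/2}\qquad\text{for all }t.$$

We regard $K$ as a random element of the compact space of probability measures on $[-\infty,\infty]$. Let $K_\infty$ be any subsequential limit in distribution. The map $K\mapsto e^{\psi_K(t)}$ is bounded and continuous, so $\mathrm Ee^{\psi_{K_\infty}(t)}=e^{-t^2/2}$.

By Kolmogorov's representation, $e^{\psi_{K_\infty}}$ is the characteristic function of a centered infinitely divisible law. Its variance is $v=K_\infty(\mathbb R)\le1$, and its fourth moment, possibly infinite, is

$$3v^2+\int_{\mathbb R}x^2\,K_\infty(\mathrm dx).$$

The mixture of these laws is $\mathcal N(0,1)$. Comparing second moments gives $v=1$ almost surely. Comparing fourth moments then gives $K_\infty=\delta_0$ almost surely. Therefore $\Lambda\le\int\min(1,|x|)\,K(\mathrm dx)\overset P\to0$, and Lemma 4 gives $R\overset P\to0$. ∎

For i.i.d. noise with infinite variance, we need to know how the sum of squares is distributed over residuals of different sizes. The next lemma is proved in the appendix.

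**Lemma 8.** *Let Assumption 2 hold, and let $L$ be slowly varying and unbounded. Put $G_N(y)=L(\min(y,x_N))/L(x_N)$. Then, for every $c>1$,*

$$\sup_{y\ge0}\big[G_N(cy+c)-G_N(y)\big]\to0,\qquad \sup_{y\ge0}\Big|\sum_ia_i^2\,\mathbb 1\{x_N|a_i|\le y\}-G_N(y)\Big|\overset P\to0.$$

**Proof of part (b).** We show that $R\overset P\to0$ is equivalent to (5).

First let $R\overset P\to0$. Then

$$\frac{\max_i|Y_i|}{(\sum_iY_i^2)^{1/2}}\le\sqrt R+N^{-1/2}\overset P\to0$$

along our sample sizes. By Assumption 3, a sample of any intermediate size can be covered by a bounded number of subsamples of the preceding size. Its ratio is at most the largest ratio of these subsamples, so the convergence holds along all integers. By O'Brien (1980), this ratio tends to zero in probability if and only if $L$ is slowly varying. We may thus assume slow variation in both directions of the proof.

Suppose that $L$ is bounded. Then (5) holds, since $x_Nb^{-1/4}\to\infty$. For every $c>0$, the sum of the $r$ largest values $(Y_i-\bar Y)^2$ is at most

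$$2r(c^2+\bar Y^2)+2\sum_iY_i^2\,\mathbb 1\{|Y_i|>c\}.$$

Since $r/N\to0$ and $c$ is arbitrary, the law of large numbers gives $R\overset P\to0$.

Suppose that $L$ is unbounded. Then Lemma 8 gives, for every $\varepsilon>0$,

$$S_\varepsilon=1-G_N\big(\sqrt\varepsilon\,x_Nb^{-1/4}\big)+o_P(1)=1-\frac{L(x_Nb^{-1/4})}{L(x_N)}+o_P(1).$$

Lemma 4 completes the proof. The sufficiency of (5) did not use Assumption 3. ∎

**Proof of part (c).** As $L$ is nondecreasing, (6) implies slow variation and $L(x^{1/4})/L(x)\to1$. Eventually $x_Nb^{-1/4}\ge x_NN^{-1/4}\ge x_N^{1/4}$, so (5) follows.

Conversely, let (5) hold with $b\ge N^\beta$. Then eventually $x_Nb^{-1/4}\le x_N^{1-\beta/3}$. For large $x$, let $N$ be the first sample size with $x_N\ge x$. Assumption 3 and $\log x_N\sim\frac12\log N$ give $\log x_N\sim\log x$. Hence, for large $x$,

$$x_Nb^{-1/4}\le x^{1-\beta/4}\le x\le x_N.$$

By (5), $L(x^{1-\beta/4})/L(x)\to1$. Iterating this finitely often gives $L(\sqrt x)/L(x)\to1$, which is (6). ∎

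**Proof of part (d).** We may assume $\mathrm EY=0$ and $\mathrm EY^2=1$. The event $\{|\bar Y|\le1/2,\ \sum Y_i^2\ge N/2\}$ has probability $1-O(1/N)$. This follows from Chebyshev's inequality, applied to $\bar Y$ and to $\sum\min(Y_i^2,c)$ with a large constant $c$. On this event, $|a_i|\le(2|Y_i|+1)/\sqrt N$.

Separating the terms $i=j$ in $\Lambda$ and using $\min(1,x)\le x^\varepsilon$ gives

$$\gamma+\Lambda\le2\sum_i|a_i|^{2+\varepsilon}+b^{\varepsilon/2}\sum_{i\ne j}|a_ia_j|^{2+\varepsilon}.$$

The expectation of the right side over the event above is $O(N^{-\varepsilon/2}+b^{\varepsilon/2}N^{-\varepsilon})=O(N^{-\varepsilon/2})$. Now apply Proposition 7. ∎

### 3.4. Limits when the condition fails

Without (6), the test can be conservative, and it can also be liberal.

**Proposition 9.** *Let Assumptions 1 and 2 and the hypothesis hold, and let $l\to\infty$.*

*(a) If $L(x)\sim c\log x$ for some $c>0$ and $\log l/\log N\to s\in(0,1)$, then*

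$$T\overset{\mathcal D}\to\mathcal N\Big(0,\ 1-\tfrac12(1-s)^2\Big).$$

*(b) For every sequence of designs and every $\lambda>0$, there is a noise distribution with finite moments of all orders below $2$ such that $T\overset{\mathcal D}\to(\mathrm{Poi}(\lambda)-\lambda)/\sqrt\lambda$ along a subsequence.*

Part (a) covers $t_2$ noise. In part (b) with $\lambda=0.2$, the size of the test at nominal level $0.05$ tends to $1-e^{-0.2}\approx0.18$ along the subsequence.

*Proof.* (a) By Lemma 8, $\sum a_i^2\mathbb 1\{|a_i|>\varepsilon\}\overset P\to0$ for every $\varepsilon>0$, so $\gamma\overset P\to0$. Let $\xi,\xi'$ be independent with distribution function $G_N$. Then $\log\xi/\log x_N$ is asymptotically uniform on $[0,1]$, and $\log\kappa/\log x_N\to1-s$. For every fixed $y>0$, Lemma 8 gives

$$K([-y,y])=\mathrm P(\xi\xi'\le yx_N^2/\kappa)+o_P(1)\overset P\to\mathrm P(U+U'\le1+s)=1-\tfrac12(1-s)^2=:v,$$

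where $U,U'$ are independent and uniform. So $K$ puts mass $v$ near zero, and the remaining mass escapes to infinity. Hence $\psi_K(t)\overset P\to-vt^2/2$, and Proposition 6 applies.

(b) Choose a subsequence of designs $(N_j,b_j)$, and put $p_j=\sqrt{2\lambda b_j}/N_j$ and $z_j=\sqrt{j!/p_j}$. We take the subsequence so sparse that

- the $p_j$ decrease and $\sum p_j<1$,
- $N_j\sum_{i>j}p_i\to0$,
- $\sum p_jz_j^q<\infty$ for all $0<q<2$.

Let $Y=z_j$ with probability $p_j$, and let $Y=0$ otherwise.

In the $j$-th sample, with probability tending to one, no value $z_i$ with $i>j$ occurs. The value $z_j$ occurs $m_j=(1+o_P(1))\sqrt{2\lambda b_j}$ times and contributes $(1+o_P(1))N_j\,j!$ to $\sum Y_i^2$. The smaller values contribute $O_P(N_j\sum_{i<j}i!)=o_P(N_j\,j!)$, and $\bar Y=O_P(1)$. Thus $m_j$ of the normalized residuals equal $(1+o_P(1))m_j^{-1/2}$, and the others have sum of squares $o_P(1)$.

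Since $\kappa\sim\sqrt{2b_j}$, it follows that $\gamma\to0$ and $K\to\delta_{1/\sqrt\lambda}$ in probability. Proposition 6 gives the claim. ∎

### 3.5. Consistency under the alternative

Consistency also needs far fewer than four moments. The following assumption includes the piecewise continuous location functions of Görz and Fried (2025).

**Assumption 4.** The function $\mu$ is bounded and Riemann integrable, and $v(\mu)=\int(\mu-\int\mu)^2>0$. The number of blocks tends to infinity in every coordinate direction.

**Theorem 10.** *Under Assumptions 1, 2 and 4, if $\mathrm E|Y|^{4/3}<\infty$, then $T\overset P\to\infty$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the vectors that are constant on blocks and sum to zero. Then $T=\mathcal Q(X)/(\sqrt{2b}\,\hat\sigma^2)$, where

$$\mathcal Q(x)=\|\Pi x\|^2-\frac{b-1}{N-1}\sum_i(x_i-\bar x)^2=x^\top Bx.$$

The symmetric matrix $B$ has operator norm at most $1$ and annihilates constant vectors.

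Let $\nu$ be the vector of sampled values of $\mu$. Each block average of $\nu$ lies between the infimum and the supremum of $\mu$ on the corresponding cell. Riemann integrability therefore gives $\|\Pi\nu\|^2/N\to v(\mu)$ and $\mathcal Q(\nu)=N(1-1/l+o(1))\,v(\mu)$.

Let $s_Y^2$ be the sample variance of the noise. The Marcinkiewicz–Zygmund strong law, applied to $Y_i^2$ with exponent $2/3$, gives $s_Y^2=o_P(\sqrt N)$. By (8), $\mathcal Q(Y)=O_P(\sqrt b\,s_Y^2)=o_P(N)$. Given the order statistics of the noise, $\nu^\top BY$ has mean zero and variance $\|B\nu\|^2s_Y^2$, so it is also $o_P(N)$.

Hence $\mathcal Q(X)\ge N(v(\mu)/2+o_P(1))$, whereas $\sqrt b\,\hat\sigma^2\le\sqrt b\,(2s_Y^2+O(1))=o_P(N)$. ∎

## 4. Extension to arbitrary continuous noise

Theorem 2 attributes every failure of the normal limit to about $\sqrt b$ observations. This indicates how much classical Winsorization is needed to remove all conditions on the tails.

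For an integer $1\le k\le N/2$, let $q_1=X_{(k)}$ and $q_2=X_{(N-k+1)}$. Replace every observation by $\phi_q(X_i)$, where $\phi_q(x)=\max(q_1,\min(x,q_2))$. Let $W^{(k)}$ be the statistic (2) computed from these values.

**Theorem 11.** *Let Assumption 1 hold.*

*(a) Under the hypothesis, for all exchangeable noise that almost surely has no ties,*

$$d(W^{(k)})\le C\left(\frac1{\sqrt b}+\frac{\sqrt b}{k}\right).$$

*(b) Under the hypothesis, $W^{(k)}\overset{\mathcal D}\to\mathcal N(0,1)$ holds for every continuous i.i.d. noise distribution if and only if $k/\sqrt b\to\infty$. This condition is already necessary for Cauchy noise.*

*(c) Under the hypothesis and Assumption 2, if $\mathrm EY^2<\infty$ and $k=o(N)$, then $W^{(k)}-W\overset P\to0$.*

*(d) Let Assumptions 2 and 4 hold, let $Y$ have a continuous distribution, and let $l\to\infty$. If $k=\lfloor\varepsilon N\rfloor$ with $\varepsilon\in(0,1/2)$, then $W^{(k)}\overset P\to\infty$.*

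In particular, every $k\ge b$ gives the error order $b^{-1/2}$ of the Gaussian case, uniformly over all continuous i.i.d. noise distributions.

*Proof.* (a) The Winsorized sample is exchangeable and not constant. Its largest absolute residual belongs to $q_1$ or $q_2$, and each of these values occurs at least $k$ times. Hence $\max a_i^2\le1/k$ and $R\le2\sqrt b/k$. Now apply (4).

(b) Sufficiency follows from (a). Let the noise be standard Cauchy, and let $k=O(\sqrt b)$ along a subsequence. The number of observations above $xN/k$ is binomial, with mean asymptotic to $k/(\pi x)$. By the inequalities of Markov and Chebyshev, $kq_2/N$ is bounded away from $0$ and $\infty$ in probability. The same holds for $-kq_1/N$.

Since $\mathrm E\min(Y^2,x^2)\le Cx$, the Winsorized sum of squares is $O_P(N^2/k)$. The $r$ largest squared residuals sum to at least $\min(k,r)(q_2-q_1)^2/4$, which is of order $N^2/k$ in probability. So $R$ does not tend to zero, and Theorem 2(a) excludes the standard normal limit.

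(c) Winsorization changes at most $2k$ observations, each by at most its distance from the sample median. As in the proof of Theorem 2(b), the squared changes sum to $o_P(N)$. The two vectors $a$ and $a'$ of normalized residuals therefore satisfy $\|a-a'\|\overset P\to0$.

Let $\mathcal B(x,y)$ be the symmetric bilinear form associated with the last expression in (7), for centered vectors $x,y$ permuted by the same $\pi$. By (8), $\|\mathcal B(x,x)\|_{L^2}\le\sqrt\omega\,\|x\|^2$. Polarization gives $\|\mathcal B(x,y)\|_{L^2}\le\sqrt\omega\,\|x\|\|y\|$. Given the order statistics, $W-W^{(k)}=\mathcal B(a-a',a+a')$ thus has $L^2$ norm at most $2\sqrt\omega\,\|a-a'\|$.

(d) Let $\boldsymbol U$ be uniform on $[0,1]^d$ and independent of $Y$. Let $G$ be the distribution function of $\mu(\boldsymbol U)+Y$, which is continuous. The empirical distribution function of the data converges to $G$ pointwise in probability. Hence the distance of $(q_1,q_2)$ from the compact set

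$$\mathcal C=\{q:\ G(q_1)=\varepsilon,\ G(q_2)=1-\varepsilon\}$$

tends to zero in probability.

For fixed $q$, put $h_q(t)=\mathrm E\phi_q(t+Y)$. The projection by $\Pi$ of the vector $\phi_q(X)-\mathrm E\phi_q(X)$ has expected squared norm at most $b(q_2-q_1)^2=o(N)$. As $h_q\circ\mu$ is Riemann integrable, it follows that

$$N^{-1/2}\|\Pi\phi_q(X)\|\overset P\to\sqrt{v(h_q\circ\mu)}.$$

Both sides are $1$-Lipschitz in $q$ for the maximum norm, so the convergence is uniform on compact sets.

The limit is positive on $\mathcal C$. Otherwise the continuous nondecreasing function $h_q$ would be constant on the convex hull of the support of $\mu(\boldsymbol U)$, which is a non-degenerate interval. Its continuous derivative $h_q'(t)=\mathrm P(q_1<t+Y<q_2)$ would vanish there. This contradicts $\mathrm Eh_q'(\mu(\boldsymbol U))=1-2\varepsilon$.

So, with probability tending to one, the Winsorized between-block sum of squares exceeds a positive multiple of $N$, while the Winsorized sample variance stays bounded. Since $b=o(N)$, the claim follows. ∎

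For a strictly stationary $M$-dependent field, the reduced subblock means in the cut-off method of Görz and Fried (2025) are i.i.d. under the hypothesis, with a law that depends on $N$. Theorem 2(a) applies to them directly, and so does Theorem 11(a) if their distribution is continuous.

## 5. Summary

For exchangeable noise and equally sized blocks, the Var statistic has a standard normal limit exactly when its $\sqrt b$ largest squared residuals are negligible. For i.i.d. noise, polynomially many blocks and sample sizes with bounded consecutive ratios, this replaces the assumption of $4+\varepsilon$ moments by the necessary and sufficient condition $L(x^2)/L(x)\to1$. Winsorizing $k$ observations at each end, with $k/\sqrt b\to\infty$, makes the test asymptotically valid for all continuous i.i.d. noise, and no smaller order of $k$ does so. We have not computed the absolute constant in the error bounds or studied finite samples by simulation. The criterion does not cover heteroscedastic noise or general spatial dependence.

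## References

Akritas, M.G., Papadatos, N., 2004. Heteroscedastic one-way ANOVA and lack-of-fit tests. J. Amer. Statist. Assoc. 99, 368–382.

Arras, B., Houdré, C., 2019. On Stein's Method for Infinitely Divisible Laws with Finite First Moment. Springer.

Bhattacharya, B.B., Diaconis, P., Mukherjee, S., 2017. Universal limit theorems in graph coloring problems with connections to extremal combinatorics. Ann. Appl. Probab. 27, 337–394.

Bolthausen, E., 1984. An estimate of the remainder in a combinatorial central limit theorem. Z. Wahrsch. Verw. Gebiete 66, 379–386.

Boos, D.D., Brownie, C., 1995. ANOVA and rank tests when the number of treatments is large. Statist. Probab. Lett. 23, 183–191.

Chen, L.H.Y., Goldstein, L., Shao, Q.-M., 2011. Normal Approximation by Stein's Method. Springer.

Dong, Z., Heiny, J., Yao, J., 2026. Quadratic form of heavy-tailed self-normalized random vector with applications in α-heavy Marčenko–Pastur law. arXiv:2603.07132.

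Fang, X., 2015. A universal error bound in the CLT for counting monochromatic edges in uniformly colored graphs. Electron. Commun. Probab. 20. arXiv:1408.0509.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley.

Giné, E., Götze, F., Mason, D.M., 1997. When is the Student t-statistic asymptotically standard normal? Ann. Probab. 25, 1514–1531.

Görz, S., Fried, R., 2025. Detecting changes in the mean of spatial random fields on a regular grid. arXiv:2512.11599.

Li, Y., Pan, G., Zhou, W., 2026. When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Liu, S., Shao, Q.-M., Xu, J., 2026. Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

O'Brien, G.L., 1980. A limit theorem for sample maxima and heavy branches in Galton–Watson trees. J. Appl. Probab. 17, 539–545.

Schmidt, S.K., 2024. Detecting changes in the trend function of heteroscedastic time series. Bernoulli 30. arXiv:2108.09206.

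Zhao, L., Bai, Z., Chao, C.-C., Liang, W.-Q., 1997. Error bound in a central limit theorem of double-indexed permutation statistics. Ann. Statist. 25, 2210–2227.

## Appendix A. Detailed proofs

**Proof of Lemma 5.** We write $\mathrm E$ for $\mathrm E_a$ and put

$$\mathcal M=M_0+M_1H,\qquad D=Z_1-Z_3,\qquad D'=Z_2-Z_4,\qquad \theta=\frac{N(N-l)}4.$$

Since $\mathrm EH\le4/b$, the Lipschitz constant of $g$ is at most $\mathrm E\mathcal M\le CM$.

*Step 1: An exact identity.* The statistic $W$ is invariant under permutations of the blocks and within the blocks. For $u\ne v$, the expectation $\mathrm E[Z_uZ_vf(W)]$ therefore takes one value $e_1$ if $u\sim v$ and one value $e_0$ otherwise. By (7),

$$\mathrm E[Wf(W)]=\frac\kappa2N(N-1)p(1-p)(e_1-e_0)=\frac{4\theta}\kappa(e_1-e_0).$$

Moreover, $\mathrm E[DD'f(W)]=2(e_1-e_0)$.

Let $W^{13}$, $W^{24}$ and $W^{13,24}$ be the values of $W$ after exchanging the entries at the indicated positions. Each exchange preserves the law of $\pi$ and reverses the sign of $D$ or of $D'$. Hence

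$$\mathrm E[Wf(W)]=\frac\theta{2\kappa}\mathrm E[DD'\Delta],\qquad \Delta=f(W)-f(W^{13})-f(W^{24})+f(W^{13,24}). \tag{A.1}$$

For $h\le4$, let $A_h$ be the sum of $Z_u$ over $\mathcal I_h\setminus\{1,\dots,6\}$. Put

$$J_1=\kappa(Z_1Z_2+Z_3Z_4),\qquad J_0=\kappa(Z_1Z_4+Z_2Z_3),\qquad V=W-J_1,$$

$$\alpha=\kappa D(A_2-A_1),\qquad \alpha'=\kappa D'(A_2-A_1).$$

Then $J_1-J_0=\kappa DD'$ and

$$W^{13}=V+\alpha+J_0,\qquad W^{24}=V+\alpha'+J_0,\qquad W^{13,24}=V+\alpha+\alpha'+J_1. \tag{A.2}$$

The choice $f(x)=x$ gives $\mathrm EW^2=\theta\,\mathrm E[D^2D'^2]$.

*Step 2: Sampling with replacement.* Let $\mathrm E^*$ denote expectation when $Z_1,\dots,Z_4$ are drawn from $a$ with replacement, and put

$$\omega=\frac{N^2(N-l)}{(N-1)(N-2)(N-3)}=1+O(1/b).$$

For a function $\Gamma$ of the four values, writing $Z_u=a_{i_u}$ in the sums, we have

$$\theta\,\mathrm E[D^2D'^2\Gamma]=\frac\omega{4N^2}\sum_{i_1,\dots,i_4\text{ distinct}}D^2D'^2\Gamma,\qquad \frac{N^2}4\mathrm E^*[D^2D'^2\Gamma]=\frac1{4N^2}\sum_{i_1,\dots,i_4}D^2D'^2\Gamma.$$

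The sum of $D^2D'^2$ over all quadruples is $4N^2$. Those with $i_1=i_3$ or $i_2=i_4$ contribute nothing. For each of the four other possible coincidences, the quadruples having it contribute

$$\sum_i(Na_i^2+1)^2=N^2\sum_ia_i^4+3N.$$

Removing the quadruples with $i_1=i_2$ proves (8). For $|\Gamma|\le1$, we also obtain

$$\Big|\theta\,\mathrm E[D^2D'^2\Gamma]-\frac{N^2}4\mathrm E^*[D^2D'^2\Gamma]\Big|\le C\eta. \tag{A.3}$$

Let $m=|Z_1|+\dots+|Z_4|$. Since $\mathrm E^*D^2=2/N$ and $\mathrm E^*[D^2(|Z_1|+|Z_3|)]\le8\gamma/N$,

$$\theta\,\mathrm E[D^2D'^2]\le C,\qquad \theta\,\mathrm E[D^2D'^2m]\le C\gamma. \tag{A.4}$$

*Step 3: The other entries of the four blocks.* Let $\mathcal G_0$ be generated by $\pi(1),\dots,\pi(4)$, and put

$$A=|Z_5|+|Z_6|+\sum_{h=1}^4|A_h|,\qquad \rho=\kappa(mA+A^2).$$

Suppose that $\pi$ is given at no more than five positions. The entries there have a sum of absolute value at most $\sqrt5$. Sampling without replacement does not increase the variance of a sum. So the sum over at most $l$ other positions has conditional second moment at most

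$$\frac l{N-5}+5\Big(\frac l{N-5}\Big)^2\le\frac Cb.$$

It follows that $\mathrm E[A^2\mid\mathcal G_0]\le C/b$, and that $\mathrm E[A^2\mid\mathcal G_0,\pi(u)]\le C(Z_u^2+1/b)$ for $u\in\mathcal J$. Multiplying the second bound by $Z_u^2$, taking expectations and summing over $\mathcal J$ gives

$$\mathrm E[HA^2\mid\mathcal G_0]\le\frac Cb\Big(\sum_ia_i^4+\frac1b\Big)\le\frac{C\eta}b.$$

We also have $\mathrm E[H\mid\mathcal G_0]\le C/b$. Thus $\mathrm E[\mathcal M\mid\mathcal G_0]\le CM$ and $\mathrm E[\mathcal MA^2\mid\mathcal G_0]\le CM/b$. The Cauchy–Schwarz inequality yields $\mathrm E[\mathcal M\rho\mid\mathcal G_0]\le CM(m+b^{-1/2})$. With (A.4), we conclude that

$$\theta\,\mathrm E[D^2D'^2\mathcal M\rho]\le CM\eta. \tag{A.5}$$

*Step 4: Separating the four entries from the statistic.* Let $W'$ be the value of $W$ after exchanging the entries at positions $2,5$ and at positions $4,6$. Then

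$$W'-V=\kappa\big[Z_1Z_5+Z_3Z_6+(Z_5-Z_2)(A_1-A_3)+(Z_6-Z_4)(A_2-A_4)\big].$$

The variables $W'-V$, $\alpha$ and $\alpha'$ are $\mathcal G$-measurable and bounded by $C\rho$ in absolute value.

Put $F(y)=\mathrm E[f(V+y)\mid\mathcal G]$. As $W-V$ is $\mathcal G$-measurable, $F'$ has Lipschitz constant at most $\mathcal M$. Let $J=J_0+U(J_1-J_0)$, and let $\mathrm E_U$ denote integration over $U$. By (A.2),

$$\begin{aligned}\mathrm E[\Delta\mid\mathcal G]={}&\kappa DD'\,\mathrm E_U\big[F'(J)+F'(J+\alpha+\alpha')\big]\\&+\big[F(J_0)-F(J_0+\alpha)-F(J_0+\alpha')+F(J_0+\alpha+\alpha')\big].\end{aligned}$$

The last bracket is bounded in absolute value by $\mathcal M|\alpha\alpha'|\le\kappa|DD'|\mathcal M\rho$. Both values of $F'$ differ from $F'(J+W'-V)$ by at most $C\mathcal M\rho$. So (A.1) and (A.5) give

$$\mathrm E[Wf(W)]=\theta\,\mathrm E\big[D^2D'^2f'(W'+J)\big]+O(M\eta).$$

Given $\mathcal G_0$, the arrangement underlying $W'$ is uniform, subject to four given indices occupying prescribed positions in four different blocks. By the invariance of $W$, the conditional law of $W'$ is the law of $W$ conditioned on these four indices lying in different blocks. That event has probability at least $1-6p$. Since $J$ is determined by $\mathcal G_0$ and $U$,

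$$\big|\mathrm E[f'(W'+J)\mid\mathcal G_0,U]-g(J)\big|\le12p.$$

Put $\Gamma=\mathrm E_U\,g(J)$. With (A.3) and (A.4), we arrive at

$$\mathrm E[Wf(W)]=\frac{N^2}4\mathrm E^*[D^2D'^2\Gamma]+O(M\eta). \tag{A.6}$$

*Step 5: The main term.* Exchanging $Z_1$ with $Z_3$, or $Z_2$ with $Z_4$, exchanges $J_0$ with $J_1$ and leaves $\Gamma$ unchanged. The main term in (A.6) therefore equals $N^2\mathrm E^*[Z_1Z_2DD'\Gamma]$. We have

$$|J-U\kappa Z_1Z_2|\le\kappa\big(|Z_1Z_4|+|Z_2Z_3|+|Z_3Z_4|\big)$$

and

$$\mathrm E^*|Z_1^2D|\le\frac{2\gamma}N,\qquad \mathrm E^*|Z_1Z_3D|\le2N^{-3/2}\le\frac{2\gamma}N.$$

The same bounds hold for $Z_2,Z_4,D'$. Each of the three products above contains $Z_3$ or $Z_4$. Replacing $\Gamma$ by $\mathrm E_U\,g(U\kappa Z_1Z_2)$ thus causes an error of at most $CM\kappa N^{-1/2}\gamma\le CM\gamma$.

Under $\mathrm E^*$, the variables $Z_1,\dots,Z_4$ are independent and centered. Hence

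$$N^2\,\mathrm E^*\big[Z_1Z_2DD'\,\mathrm E_U\,g(U\kappa Z_1Z_2)\big]=\sum_{i,j}a_i^2a_j^2\,\mathrm E_U\,g(U\kappa a_ia_j)=\mathrm E\,g(U\zeta).$$

This proves (9). ∎

**Proof of Lemma 8.** Fix a large $y_0$ and consider the increment $G_N(cy+c)-G_N(y)$.

- For $y\le y_0$, it is at most $L(cy_0+c)/L(x_N)$, which tends to zero.
- For $y_0<y\le x_N$, it is at most $L(cy+c)/L(y)-1$, which is uniformly small by slow variation.
- For $y>x_N$, it is zero.

This proves the first assertion.

For the second assertion, put

$$\hat G_N(y)=x_N^{-2}\sum_iY_i^2\,\mathbb 1\{|Y_i|\le\min(y,x_N)\}.$$

Its mean is $(1+o(1))G_N(y)$, uniformly in $y$. For each $\varepsilon\in(0,1)$, its variance is at most

$$Nx_N^{-4}\,\mathrm E\big(Y^4\mathbb 1\{|Y|\le x_N\}\big)\le(1+o(1))\big(\varepsilon^2+1-G_N(\varepsilon x_N)\big)=\varepsilon^2+o(1).$$

The variance therefore tends to zero uniformly in $y$. Both functions are monotone, and the largest jump of $G_N$ tends to zero by the first assertion. Applying Chebyshev's inequality at finitely many quantiles of $G_N$ gives $\sup_y|\hat G_N(y)-G_N(y)|\overset P\to0$.

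Since $N\mathrm P(|Y|>x_N)\to0$, no observation exceeds $x_N$ in absolute value, with probability tending to one. In particular, $\sum Y_i^2/x_N^2\overset P\to1$. Moreover, $\bar Y\overset P\to\mathrm EY$ and $N=o(x_N^2)$. It follows that $\sum(Y_i-\bar Y)^2/x_N^2\overset P\to1$ and $\sum(a_i-Y_i/x_N)^2\overset P\to0$. By the Cauchy–Schwarz inequality,

$$\sum_i\big|a_i^2-Y_i^2/x_N^2\big|\overset P\to0.$$

For a suitable constant $c>1$, with probability tending to one, we also have $x_N|a_i|\le c|Y_i|+c$ and $|Y_i|\le c\,x_N|a_i|+c$ for all $i$. Writing $\tilde G_N(y)=\sum_ia_i^2\mathbb 1\{x_N|a_i|\le y\}$, we obtain, uniformly in $y\ge0$,

$$\tilde G_N(y)\le G_N(cy+c)+o_P(1),\qquad \tilde G_N(cy+c)\ge G_N(y)-o_P(1).$$

Together with the first assertion and $G_N(c)\to0$, these two bounds prove the second assertion. ∎
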